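\documentclass[preprint]{elsarticle}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage{hyperref}

\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{example}{Example}
\newtheorem{corollary}{Corollary}

\newcommand{\Z}{\mathbb{Z}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\Qb}{\overline{\Q}_p}
\newcommand{\Oh}{\mathcal{O}}
\newcommand{\PP}{\mathcal{P}}
\newcommand{\MOD}{\ensuremath{\mathsf{MOD}}}
\newcommand{\aexpp}{\ensuremath{\mathbf{AEXP}(\mathrm{poly})}}
\newcommand{\taexpp}{\ensuremath{\mathbf{3\text{-}AEXP}(\mathrm{poly})}}
\newcommand{\ps}{\langle\!\langle s\rangle\!\rangle}
\newcommand{\wt}[1]{\langle #1,\gamma\rangle}
\DeclareMathOperator{\ac}{ac}
\DeclareMathOperator{\Res}{Res}
\DeclareMathOperator{\Gal}{Gal}
\DeclareMathOperator{\pos}{pos}
\DeclareMathOperator{\lcm}{lcm}

\begin{document}

\begin{frontmatter}
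\title{On the Complexity of the Quantified \\ Modular Arithmetic with Arbitrary Modulus}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We determine how hard it is to decide whether a first-order sentence in the language of rings holds in $\Z/m\Z$ for some $m\ge2$ or, dually, for all $m\ge 2$. Ax asked in 1968 whether this problem is decidable, and Derakhshan and Macintyre proved that it is. We show that it is complete for \taexpp, that is, for triply exponential alternating time with polynomially many alternations. The upper bound rests on a small-modulus theorem: a sentence of length $n$ that holds for some modulus holds for a modulus with at most $2^{2^{2^{\Oh(n)}}}$ bits. No unproved hypothesis is used.
\end{abstract}
\end{frontmatter}

\section{Introduction}

Programs compute modulo an integer, be it a power of two in machine arithmetic or a prime or composite number in cryptographic code. For powers of two, the cost of reasoning about such computations is well understood. Satisfiability of quantified bit-vector formulas is $\mathbf{PSPACE}$-complete if bit-widths are written in unary~\cite{WHM13}. If they are written in binary, the quantifier-free problem is $\mathbf{NEXPTIME}$-complete~\cite{KFB16}, and Jonáš and Strejček~\cite{JS18} proved that the quantified problem is complete for \aexpp, exponential alternating time with polynomially many alternations.

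In all these results, the modulus is a part of the input. A rewrite rule or a generic library routine, however, should be correct whatever the modulus is, and experiments suggest that satisfiability seldom depends on the bit-width~\cite{JS18b}. It is therefore natural to remove the modulus from the input and ask how many moduli have to be examined. If comparisons are allowed, one can forbid overflows and encode Hilbert's tenth problem, so there is no computable answer. With addition, multiplication, and equality alone, we arrive at Problem~5 of Ax~\cite{Ax68}: is the common theory of all the rings $\Z/m\Z$ decidable? Derakhshan and Macintyre~\cite{DM23} answered it affirmatively by a reduction to the ring of adeles. Quantitative results exist for related theories. These include the primitive recursive procedure of Fried and Sacerdote for finite fields~\cite{FS76}, Brown's bounds for transfer principles~\cite{Bro78}, and Egidi's study of a single $p$-adic field~\cite{Egi93}. The elementary invariants of residue rings modulo prime powers were described by D'Aquino and Macintyre~\cite{DAM21}. To our knowledge, no elementary upper bound has been published for Ax's problem itself.

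In this paper, we show that Ax's problem is complete for \taexpp. Leaving the modulus unspecified thus costs two exponentials more than quantified bit-vector logic with binary encoding. The main step is to prove that sentences of quantifier rank $r$ cannot distinguish a given modulus from some modulus whose number of bits is triply exponential in $\Oh(r)$. This bound is optimal up to the constant. Once it is known, one can guess the modulus and run the alternating algorithm of~\cite{JS18}.

A modulus can be large because its exponents are large, because its primes are large, or because it has many primes. We treat these causes in Sections~\ref{sec:exp}, \ref{sec:primes}, and~\ref{sec:main}, respectively. Several classical ideas are used: the bounded games of Ferrante and Rackoff~\cite{FR79}, roots of derivatives as centers of $p$-adic cells~\cite{Coh69,Den86,Pas89}, initial terms of Chow forms~\cite{KSZ92}, Collins's projection~\cite{Col75}, Galois stratification~\cite{FS76}, and the Feferman--Vaught analysis of products~\cite{FV59}. The lower bound builds on the method of Fischer and Rabin~\cite{FR74}.

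\section{Quantified Modular Formulas}

A \emph{modular formula} is a first-order formula built from variables, binary numerals, the functions $+,-,\cdot$, the predicate $=$, the connectives $\neg,\wedge,\vee$, and quantifiers. It can be evaluated in every ring $\Z/m=\Z/m\Z$. For $m=2^k$, it is a bit-vector formula whose terms all have bit-width $k$.

\begin{definition}
The \emph{\MOD{} satisfiability problem} is to decide whether a given closed modular formula holds in $\Z/m$ for some $m\ge2$. The \emph{\MOD{} validity problem} asks whether it holds for all $m\geq2$.
\end{definition}

A formula is \emph{flat} if its atoms have the form $x=y$, $x=0$, $x=1$, $x+y=z$, or $x\cdot y=z$. By naming subterms and expanding numerals by Horner's rule, a sentence of length $n$ is turned into a flat one of quantifier rank $\Oh(n)$.

Fix a rank $r\ge1$. A \emph{position} is a ring with $j\le r$ distinguished elements, and a \emph{move} distinguishes one more element. Two positions with $j$ elements are \emph{equivalent} if they satisfy the same flat formulas of rank at most $r-j$. For $j=0$, we write $R\equiv_r R'$. We use the Ehrenfeucht--Fraïssé characterization. For $j=r$, equivalence means satisfying the same atoms. For $j<r$, it means that every move in either position can be answered in the other one so that the results are equivalent.

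A nonzero polynomial with integer coefficients has \emph{size at most $H$} if its total degree is at most $H$ and the absolute values of its coefficients sum to at most $2^H$. Bounds on sizes add under multiplication. We write $v$ for the valuation on $\Qb$ with $v(p)=1$. For a polynomial $\psi$ over $\Qb$, the least valuation of a coefficient is denoted $V(\psi)$. By Gauss's lemma, $V(\psi\psi')=V(\psi)+V(\psi')$.

\section{Alternation Complexity}

We use alternating Turing machines~\cite{CKS81}. Let $\mathbf{ATIME}(t,g)$ be the class of problems decided by such a machine with at most $t(n)$ steps and fewer than $g(n)$ alternations on every branch. Put $\exp_3(x)=2^{2^{2^x}}$.

\begin{definition}
$\taexpp=\mathbf{ATIME}\bigl(\exp_3(n^{\Oh(1)}),\,n^{\Oh(1)}\bigr)$.
\end{definition}

This class is closed under complement, and it lies between $\mathbf{3\text{-}NEXPTIME}$ and $\mathbf{3\text{-}EXPSPACE}$. Hardness refers to polynomial-time many-one reductions.

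A quantity depending on the rank $r$ is \emph{doubly exponential} if it is at most $2^{2^{\Oh(r)}}$, and \emph{triply exponential} if it is at most $\exp_3(\Oh(r))$. All implied constants are absolute. Both kinds of quantities are closed under products and $r$-th powers, and the factorial of a doubly exponential number is triply exponential.

\section{Bounding the Exponents}\label{sec:exp}

In this section, $p$ is an arbitrary prime, and no bound depends on it. For $p=2$, the following theorem bounds the bit-widths that matter for ring formulas.

\begin{theorem}\label{thm:exp}
Let $H_0=5^{32^r}$. If $k,k'>2\cdot H_0!$ and $k\equiv k'\pmod{H_0!}$, then $\Z/p^k\equiv_r\Z/p^{k'}$.
\end{theorem}

For nonzero $x,y\in\Qb$ and $\ell>0$, write $x\approx_\ell y$ if $v(x/y-1)\ge\ell$. This is an equivalence relation. The first lemma moves a point from $\Qb$ to $\Q_p$.

\begin{lemma}\label{lem:descent}
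Let $H\ge2$ and $\ell\ge2H^2$. Let $\mathcal G\subseteq\Q_p[y]$ be a finite set of nonzero polynomials of degree at most $H$ that contains $y$ and all nonzero derivatives of its members. Let $\eta\in\Qb$, and suppose that for every $g\in\mathcal G$ there is $s_g\in\Q_p^\times$ with $g(\eta)\approx_\ell s_g$. Then some $b\in\Q_p$ satisfies $g(b)\approx_H g(\eta)$ for all $g\in\mathcal G$.
\end{lemma}
\begin{proof}
Let $\rho$ be the maximum of $v(\eta-\alpha)$ over all roots $\alpha$ of members of $\mathcal G$, and let it be attained at a root of $f$. It suffices to find $b\in\Q_p$ with $v(b-\eta)\ge\rho+H$.

We first show that $v(d)>\rho+H$ whenever $\eta+d\ne\eta$ is a conjugate of $\eta$ over $\Q_p$. Put $\psi(X)=f(\eta+dX)$. Every $g\in\mathcal G$ satisfies $g(\eta+d)\approx_\ell s_g\approx_\ell g(\eta)$. Comparing the Taylor expansions of $f$ at the two points gives
\[V\bigl(\psi(X+1)-\psi(X)\bigr)\ge V(\psi)+\ell.\]
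Hence $v(\psi(i)-\psi(0))\ge V(\psi)+\ell$ for $i=0,\dots,H$. As $v(H!)\le H$, Lagrange interpolation yields $V(\psi-\psi(0))\ge V(\psi)+\ell-H$. Every root of $\psi$ therefore has valuation at most $-(\ell-H)/H<-H$. One of the roots has valuation $\rho-v(d)$, which proves the claim.

Now take $t\in\Qb$ with $v(t)=\rho$. For every $g\in\mathcal G$, the polynomial $g(\eta+tX)/g(\eta)$ has integral coefficients, by the maximality of $\rho$. For $f$, call them $c_i$. Some $c_m$ with $m\ge1$ is a unit, because there is a root $X$ of valuation $0$. For $g=f^{(m-1)}$, the coefficient of $X$ is $\beta_1=mc_m/c_{m-1}$, so $v(\beta_1)\le v(m)\le H$. The equation $g(\eta+tX)=s_g$ thus has the form
\[\varepsilon+\beta_1X+\beta_2X^2+\dots=0,\qquad v(\varepsilon)\ge\ell,\quad v(\beta_i)\ge0 .\]
By its Newton polygon, it has exactly one root with $v(X)>H$. So there is exactly one $b$ with $g(b)=s_g$ and $v(b-\eta)>\rho+H$. By the claim, every conjugate of $b$ has the same two properties. Hence $b\in\Q_p$.
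\end{proof}

For $x\in\Q_p^\times$, let $\ac x=xp^{-v(x)}$. For rationals, $x=_My$ means that $x=y$, or both exceed $M$, or both are below $-M$. Let $\PP_H$ be the set of polynomials of size at most $H$ in the variables under consideration.

\begin{definition}
Tuples $a,a'\in\Z_p^{j+1}$ are \emph{$H$-similar} if for all $f,g\in\PP_H$ the values $f(a)$ and $f(a')$ are nonzero and
\begin{gather*}
\ac f(a)\equiv\ac f(a')\pmod{p^H},\qquad v(f(a))\equiv v(f(a'))\pmod{H!},\\
v(f(a))-v(g(a))=_{H!}v(f(a'))-v(g(a')).
\end{gather*}
\end{definition}

\begin{lemma}\label{lem:ext}
Let $H\ge5$, let $a,a'$ be $H^{32}$-similar, and let $b\in\Z_p$ be transcendental over $\Q(a)$. Then there is $b'\in\Z_p$ such that $(a,b)$ and $(a',b')$ are $H$-similar.
\end{lemma}
\begin{proof}
Let $y$ be the new variable, $J=H^4$, and $W=J^8=H^{32}$. For $f\in\PP_J$, put $\nu(f)=v(f(a,b))$, which is finite.

\emph{Step 1: choosing the valuations.} We construct $\theta\colon\PP_J\to\Z$ such that, for all $f,g,h\in\PP_J$,
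\begin{enumerate}
\item[(i)] $\theta(f)=v(f(a'))$ if $y$ does not occur in $f$,
\item[(ii)] $\theta(f)\equiv\nu(f)\pmod{J!}$,
\item[(iii)] $\theta(f)+\theta(g)-\theta(h)=_{J!}\nu(f)+\nu(g)-\nu(h)$.
\end{enumerate}
In particular, $\theta(1)=0$, and $\theta(fg)=\theta(f)+\theta(g)$ whenever $f,g,fg\in\PP_J$.

An \emph{old value of size $E\le W/2$} is an integer $\tau=v(C(a))-v(C'(a))$, where $C,C'\in\PP_E$ do not contain $y$. Let $\tau'=v(C(a'))-v(C'(a'))$. By similarity, $\tau'$ depends only on $\tau$, and we have $\tau'=_{W!}\tau$ and $\tau'\equiv\tau\pmod{W!}$. Sizes add when old values are added, and $\tau\mapsto\tau'$ is additive as long as sizes stay at most $W/2$.

If $f,g\in\PP_J$ both contain $y$, then $\Res_y(f-Y,g-Z)$ is a nonzero polynomial of degree at most $J$ in each of $Y,Z$, and its nonzero coefficients lie in $\PP_{4J^2}$. It vanishes at $(a,f(a,b),g(a,b))$, so two of its terms have the same valuation there. Hence $e\nu(f)-e'\nu(g)$ is an old value of size $4J^2$ for some $(e,e')\ne(0,0)$ with $|e|,|e'|\le J$.

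If there is $g\in\PP_J$ such that none of $\nu(g),2\nu(g),\dots,J\nu(g)$ is an old value of size $4J^2$, put $\delta=\nu(g)$. Otherwise put $\delta=0$. In both cases, every $f\in\PP_J$ satisfies an equation
\[e_f\nu(f)=e_f'\delta+\tau_f,\qquad 1\le e_f\le J,\quad|e'_f|\le J,\]
with $\tau_f$ an old value of size $4J^2$. If $y$ does not occur in $f$, we take $e_f=1$ and $e'_f=0$.

Let $M=(J!)^2$. Consider the finitely many points $t=-\tau/m$, where $1\le m\le3J^3$ and $\tau$ is an old value of size $12J^4$, and put $t'=-\tau'/m$. The numerator of a difference of two such points is an old value of size $72J^7\le W/2$. Therefore $t_1-t_2=_{4M}t_1'-t_2'$, and also $t'-t\in M\Z$.

If $\delta$ is within $2M$ of some point $t$, put $\delta'=\delta+t'-t$. Otherwise, the points adjacent to $\delta$ are more than $4M$ apart, or one of them is missing. The same holds for their images, and we choose $\delta'\equiv\delta\pmod M$ in the corresponding gap, at distance more than $M$ from its ends. In both cases, $\delta'\equiv\delta\pmod M$ and $\delta-t=_M\delta'-t'$ for all points $t$. Thus
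\begin{equation}\label{eq:lin}
m\delta+\tau=_Mm\delta'+\tau'\qquad\text{for $|m|\le3J^3$ and old values $\tau$ of size $12J^4$.}
\end{equation}
Define $\theta(f)=(e'_f\delta'+\tau'_f)/e_f$. Then (i) is clear, and (ii) holds because $e_f(\theta(f)-\nu(f))\in M\Z$. After multiplication by $e_fe_ge_h\le J^3$, (iii) follows from~\eqref{eq:lin} and $M/J^3\ge J!$.

\emph{Step 2: realizing the valuations over $\Qb$.} Let $\mathcal F\subseteq\PP_{H^2}$ consist of the members of $\PP_H$ and all their nonzero derivatives with respect to $y$. It contains $1$ and $y^H$. For $f\in\mathcal F$, put
\[u_f=\ac f(a,b),\qquad\phi_f(y)=p^{-\nu(f)}f(a,y),\qquad\phi'_f(y)=p^{-\theta(f)}f(a',y).\]
With two families of indeterminates $z_f$ and $\tilde z_f$, form the resultant of polynomials of degree $H$
\[\Phi=\Res_y\Bigl(\sum_fz_f\phi_f,\ \sum_f\tilde z_f\phi_f\Bigr)\ne0,\]
and define $\Phi'$ from the $\phi'_f$ in the same way.

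Expand the Sylvester determinant by rows. A monomial $\mu$ in $z,\tilde z$ has the coefficient $C_\mu(a)p^{-\nu(\Pi_\mu)}$ in $\Phi$ and the coefficient $C_\mu(a')p^{-\theta(\Pi_\mu)}$ in $\Phi'$. Here $\Pi_\mu\in\PP_{2H^3}$ is the product of the $2H$ polynomials that index the variables of $\mu$. The polynomial $C_\mu$ does not contain $y$. It is a sum of at most $(H!)^2$ determinants of order $2H$, and it is zero or lies in $\PP_{3H^3}$.

The valuations of two nonzero coefficients of $\Phi$ differ by $\nu(C_\mu\Pi_\kappa)-\nu(C_\kappa\Pi_\mu)$. For $\Phi'$, the same holds with $\theta$ in place of $\nu$. These products lie in $\PP_J$. Scale $\Phi$ and $\Phi'$ by powers of $p$ so that $V(\Phi)=V(\Phi')=0$. By (iii) and similarity, we then have $\Phi\equiv\Phi'\pmod{p^J}$.

By \emph{restricting} $z$ we mean substituting $-\sum_{f\ne1}u_fz_f$ for $z_1$. After that, $b$ is a root of $\sum_fz_f\phi_f$. Restricting both $z$ and $\tilde z$ therefore annihilates $\Phi$, and it raises $V(\Phi')$ to at least $J$. Performed one after the other, one of the two restrictions raises $V$ by at least $J/2$.

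Consider the polynomial to which this restriction is applied, and give the variables of the other family integral values from $\Qb$. As the residue field is infinite, we can choose them so that $V$ is unchanged and the corresponding combination of the $\phi'_f$ has degree exactly $H$. We obtain a constant multiple of a product of $H$ linear forms $\sum_fz_f\phi'_f(\eta)$, where $\eta$ runs over the roots of that combination. Restriction raises $V$ of one of these forms by at least $\ell=J/(2H)\ge2H^2$. Since $\phi'_1=1$, this means that for some $\eta$
\[\min_fv(\phi'_f(\eta)-u_f)\ \ge\ \ell+\min_fv(\phi'_f(\eta)).\]
The last minimum is at most $0$. It cannot be negative, as the left side would then equal it. Thus $f(a',\eta)\approx_\ell u_fp^{\theta(f)}$ for all $f\in\mathcal F$.

\emph{Step 3.} Lemma~\ref{lem:descent} provides $b'\in\Q_p$ with $f(a',b')\approx_Hu_fp^{\theta(f)}$ for all $f\in\PP_H$. By (iii), $\nu(y)\ge0$ implies $\theta(y)\ge0$, so $b'\in\Z_p$. By (ii) and (iii), the extended tuples are $H$-similar.
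\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:exp}]
Let $H_j=5^{32^{r-j}}$. If $f\in\PP_{H_0}$ is univariate with lowest term $cx_0^m$, then $v(c)\le H_0$ and $f(p^k)\approx_{H_0}cp^{mk}$, and likewise for $k'$. Hence $a_0=p^k$ and $a_0'=p^{k'}$ are $H_0$-similar.

We maintain $H_j$-similar tuples $(a_0,\dots,a_j)$ and $(a'_0,\dots,a'_j)$ whose last $j$ entries lift the distinguished elements. Every move has a lift that is transcendental over the previous entries, and Lemma~\ref{lem:ext} answers it. At the end, an atom $f=0$ holds in $\Z/p^k$ iff $v(f(a))\ge v(a_0)$. This condition is preserved by $5$-similarity.
\end{proof}

\section{Bounding the Primes}\label{sec:primes}

We now show that one number field governs all large primes, simultaneously for all exponents.

\begin{theorem}\label{thm:primes}
There are triply exponential numbers $P$ and $T$ and a Galois number field $L$ of degree at most $T$, unramified at all primes above $P$, such that the following holds for all $k\ge1$ and all primes $p,p'>P$.
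\begin{enumerate}
\item[(a)] If $p$ and $p'$ have the same Frobenius class in $\Gal(L/\Q)$, then $\Z/p^k\equiv_r\Z/p'^k$.
\item[(b)] From every position in $\Z/p^k$ with fewer than $r$ elements, the moves lead to at most $(k+1)T$ pairwise inequivalent positions.
\end{enumerate}
\end{theorem}

The idea is to describe positions by power series that do not depend on $p$ or $k$, and to obtain actual positions by substituting powers of $p$ for the variables.

We begin with a projection of polynomials. Let $f_r$ be the product of $x_r(x_r-1)$ and of all nonzero polynomials that correspond to flat atoms in $x_1,\dots,x_r$. For $j=r,\dots,0$, let $Q_j\in\Z[x_0,\dots,x_j]$ be the product of $f_j$ and all its nonzero derivatives with respect to $x_j$. For $j\ge1$, put
\[f_{j-1}=x_{j-1}(x_{j-1}-1)\,\lambda_j\,\Delta_j .\]
Here $\lambda_j$ is the leading coefficient of $Q_j$ in $x_j$, and $\Delta_j$ is the lowest nonzero coefficient of $\Res_{x_j}(Q_j(x_j),Q_j(x_j+z))$ as a polynomial in $z$. Each step raises the size to a constant power. So all $Q_j$ have size at most some doubly exponential $D\ge5$. Put
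\[T_j=2^{D^{5(r-j)}},\qquad T=2D^2T_0,\qquad P=16D^2T_0^2,\qquad N=P!.\]

A \emph{base} is a domain that is smooth over $\Z[1/N]$. A \emph{cover} of a base $A$ is a domain $B$ that is finite étale and Galois over $A$. A \emph{point} of $A$ is a homomorphism $w\colon A\to\Z_p$, where necessarily $p>P$. It extends to a homomorphism $\hat w$ from $B$ to the integers of a finite unramified extension of $\Q_p$. The \emph{Frobenius element} of $\hat w$ is the unique $\varphi\in\Gal(B/A)$ with $\hat w\circ\varphi=\mathrm{Frob}\circ\hat w$. As $\hat w$ varies, $\varphi$ runs through a conjugacy class, the \emph{Frobenius class} of $w$.

For variables $s=(s_1,\dots,s_n)$ and a domain $A$, let
\[A\ps=\bigcup_{e\ge1}A[[s_1^{1/e},\dots,s_n^{1/e}]][1/(s_1\cdots s_n)].\]
Exponents $q\in\Q^n$ are ordered componentwise. The $s_i^{1/e}$ are prime elements of the power series rings. Hence a series is a unit iff it has a least exponent, called its \emph{order}, and the corresponding \emph{leading coefficient} is a unit of $A$.

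The next two lemmas are forms of the Abhyankar--Jung theorem and of the Chebotarev theorem for curves. We derive them from standard results.

\begin{lemma}\label{lem:aj}
Let $A$ be a base, and let $h\in A\ps[y]$ be monic of degree $d$ with a unit discriminant. Then $h$ splits into linear factors over $B\ps$ for some cover $B$ of degree at most $d!$.
\end{lemma}
\begin{proof}
For some $e$, the polynomial $h$ defines a finite étale scheme over the complement of the divisor $s_1\cdots s_n=0$ in the spectrum of the regular ring $A[[s^{1/e}]]$. The generic points of this divisor have characteristic $0$. By Abhyankar's lemma, replacing $e$ with $e\cdot d!$ removes the ramification at these points. By purity of the branch locus, the normalization is then finite étale over $A[[s^{1/e}]]$; see~\cite[X.3, XIII.5]{SGA1}. This ring is complete along the ideal generated by the $s_i^{1/e}$, so the normalization is the base change of a finite étale $A$-algebra of degree $d$. Let $B$ be a minimal cover that splits this algebra.
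\end{proof}

\begin{lemma}\label{lem:cheb}
Let $A$ be a base, let $\omega\in A[Z]$ be monic of degree at most $D$ with a unit discriminant, and let $B$ be a cover of $A[Z,1/\omega]$ whose group $G$ has order at most $T_0$. Then the integral closure $A^+$ of $A$ in $B$ is a cover of $A$. For every point $w$ of $A$, the Frobenius classes of the extensions of $w$ to points of $A[Z,1/\omega]$ are exactly the classes of $G$ that map onto the Frobenius class of $w$ in $\Gal(A^+/A)$.
\end{lemma}
\begin{proof}
The zeros of $\omega$ and the point at infinity form a divisor of $\mathbb P^1_A$ that is étale over $A$, and $|G|$ is invertible in $A$. By the relative Abhyankar lemma~\cite[XIII.5]{SGA1}, the normalization $Y$ of $\mathbb P^1_A$ in $B$ is étale locally obtained by extracting a root of an equation of this divisor. So $Y$ is smooth and proper over $A$. Its Stein factorization is therefore finite étale over $A$~\cite[7.8.10]{EGA3}. That is, $A^+$ is a cover, and $Y$ has geometrically connected fibers over $A^+$.

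Clearly, only the stated classes can occur. Conversely, let $\sigma\in G$ map to the Frobenius element of an extension $\hat w$ of $w$ to $A^+$. Twist by $\sigma$ the geometric fiber of $Y$ over the reduction of $\hat w$. The result is a smooth, projective, geometrically irreducible curve over $\mathbb F_p$, whose rational points are the points of the fiber on which Frobenius acts as $\sigma$. Its genus is at most $D|G|$ by the Riemann--Hurwitz formula, and at most $2D|G|$ of its points lie above the divisor. Since $p>16D^2|G|^2$, Weil's bound gives a rational point outside them. Any lift of its $Z$-coordinate to $\Z_p$ gives the required extension of $w$.
\end{proof}

\begin{definition}
A \emph{chart of level $j$} consists of a base $A$, variables $s$, and a tuple $x=(x_0,\dots,x_j)$ of elements of $A\ps$ such that $Q_0(x),\dots,Q_j(x)$ are units. In particular, all $x_i$ are units.

A vector $\gamma\in\Q_{>0}^n$ assigns the \emph{weight} $\wt q$ to an exponent $q$. It is \emph{admissible} if all exponents occurring in $x$ have integral weights, the orders of all $x_i$ have nonnegative weights, and the order of $x_0$ has a positive weight $k$.
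\end{definition}

For each $p$, fix a compatible system of rational powers of $p$. Given a point $w$ and a vector $\gamma$, we \emph{evaluate} a series by applying $w$ to its coefficients and replacing $s^q$ with $p^{\wt q}$. Evaluation is a ring homomorphism. It sends a unit of order $q$ to an element of valuation $\wt q$. If $\gamma$ is admissible, the values of $x_1,\dots,x_j$ lie in $\Z_p$ and define a position $\pos(w,\gamma)$ in $\Z/p^k$.

The \emph{initial chart} has level $0$, base $\Z[1/N]$, one variable $s$, and $x_0=s$. It is a chart because the lowest coefficient of $Q_0$ divides $N$. With $\gamma=k$, it describes $\Z/p^k$ for every $p>P$.

\paragraph{Children of a chart}
Let $(A,x)$ be a chart of level $j<r$. Both $\lambda_{j+1}(x)$ and $\Delta_{j+1}(x)$ are units. Hence the roots of $Q_{j+1}(x,y)$ are integral over the normal domain $A\ps$. Up to a unit, $\Delta_{j+1}(x)$ is a product of positive powers of all the differences of distinct roots, so these differences are units. Lemma~\ref{lem:aj} therefore applies to the monic squarefree part of $Q_{j+1}(x,y)$.

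We obtain a cover $B$ of degree at most $D!$ and distinct roots $\alpha_1,\dots,\alpha_d\in B\ps$, where $d\le D$. They include $0$ and $1$. Each $\alpha_l-\alpha_i$ with $l\neq i$ is a unit; call its order $q_{il}$. For a fixed $i$, the exponents $q_{il}$ form a chain. Indeed, if $q_{il}$ and $q_{im}$ were incomparable, then $\alpha_l-\alpha_m$ would have no least exponent.

The group $\Gal(B/A)$ acts on coefficients and permutes the roots. Let $A_i\subseteq B$ be the ring fixed by the stabilizer of $\alpha_i$. It has degree at most $D$ over $A$, and $\alpha_i\in A_i\ps$. For each $i$ and each $q$ in its chain, we define two \emph{children}, each given by a monomial $t$ and a polynomial $\omega\in A_i[Z]$.
\begin{itemize}
\item The child \emph{at $q$} has $t=s^q$ and $\omega=Z\prod_c(Z-c)$. Here $c$ runs through the distinct leading coefficients of those $\alpha_l-\alpha_i$ that have order $q$. These coefficients are units. So are their differences, which are leading coefficients of differences of roots.
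\item The child \emph{above $q$} has $\omega=Z$. If $q$ has a successor $q^+$ in the chain, we substitute $s_m=s'_ms''_m$ for all $m$, with new variables $s'$ and $s''$, and put $t=s'^{\,q}s''^{\,q^+}$. If $q$ is the largest element, we add a variable $s_{n+1}$ and put $t=s^qs_{n+1}$.
\end{itemize}
The child has the base $A'=A_i[Z,1/\omega]$ and the tuple $x$ extended by
\[x_{j+1}=\alpha_i+Zt .\]
The exponent of $t$ is comparable with the order of every $\alpha_l-\alpha_i$. When the two are equal, $\omega$ contains the corresponding factor $Z-c$. Thus every $x_{j+1}-\alpha_l$ is a unit over $B[Z,1/\omega]$. This ring is finite over $A'$, so $Q_{j+1}(x,x_{j+1})$ is a unit over $A'$, and the child is a chart of level $j+1$. There are at most $2D^2$ children. In each of them, $\omega$ has a unit discriminant and degree at most $D$.

\begin{lemma}\label{lem:move}
Let $(A,x)$ be a chart of level $j<r$ with a point $w$ and an admissible $\gamma$. Let $\hat w$ extend $w$ to $B$, with Frobenius element $\varphi$. Every move in $\pos(w,\gamma)$ leads to $\pos(w_1,\gamma_1)$ for a child of some root $\alpha_i$, where
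\begin{enumerate}
\item[(i)] $\varphi\alpha_i=\alpha_i$, and $w_1$ is a point of $A'$ that agrees with $\hat w$ on $A_i$;
\item[(ii)] $\gamma_1$ is admissible, preserves the weights of all old monomials, and is determined by $\gamma$, the child, and an integer $\delta\in\{0,\dots,k\}$.
\end{enumerate}
\end{lemma}
\begin{proof}
Let $a$ and $\bar\alpha_l$ be the values of $x$ and $\alpha_l$ at $(\hat w,\gamma)$. The $\bar\alpha_l$ are distinct, and they are all the roots of $Q_{j+1}(a,y)$. Since $p>d$, the chosen element of $\Z/p^k$ has a lift $b\in\Z_p$ with
\[\delta:=\max_lv(b-\bar\alpha_l)\le k,\]
because each root excludes at most one of its $p$ lifts modulo $p^{k+1}$. As $0$ is a root, $\delta\ge0$.

The maximum is attained at a root in $\Q_p$. To see this, let $g$ be $f_{j+1}(a,y)$ or a derivative of it that has exactly $m\ge1$ roots, counted with multiplicity, in the disc $v(y-b)\ge\delta$. A suitable multiple of $g(b+p^\delta X)$ has a reduction of degree $m$. Since $p>m$, the derivative $g^{(m-1)}$ has exactly one root in the disc. The disc is Galois invariant, so this root lies in $\Q_p$. It equals some $\bar\alpha_i$, and hence $\delta=v(b-\bar\alpha_i)\in\Z$.

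Next, all exponents of $\alpha_i=\sum c_qs^q$ have integral weights. Let $\Omega$ be an algebraic closure of the fraction field of $B$. Let $\chi\colon\Q^n\to\Omega^\times$ be a character, with values in the roots of unity, whose kernel consists of the exponents of integral weight. The automorphism $s^q\mapsto\chi(q)s^q$ of $\Omega\ps$ fixes $x$, so it permutes the roots. Suppose that it moves $\alpha_i$. Then $\sum(1-\chi(q))c_qs^q$ is a unit of $B\ps$. Let $q_0$ be its order, which is the least exponent of $\alpha_i$ with a non-integral weight. As $B$ is normal, it contains $1-\chi(q_0)$, so $c_{q_0}$ is a unit of $B$. The terms of non-integral weight therefore evaluate to an element of valuation $\wt{q_0}\notin\Z$. The other terms evaluate to an element of an unramified extension. This contradicts $\bar\alpha_i\in\Q_p$.

Consequently, the value of $\varphi\alpha_i$ is $\mathrm{Frob}(\bar\alpha_i)=\bar\alpha_i$. Distinct roots have distinct values, so $\varphi\alpha_i=\alpha_i$ and $\hat w(A_i)\subseteq\Z_p$.

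Since $0$ and $1$ are roots, some $q_{il}$ has weight at most $0\le\delta$. Let $q$ be the largest element of the chain with $\wt q\le\delta$. We choose the child and $\gamma_1$ so that $t$ has weight $\delta$.
\begin{itemize}
\item If $\wt q=\delta$, take the child at $q$ and $\gamma_1=\gamma$.
\item If $\wt q<\delta$ and $q^+$ exists, take the child above $q$. Write $\delta=\vartheta\wt q+(1-\vartheta)\wt{q^+}$ with $0<\vartheta<1$, and give $s'$ and $s''$ the weights $\vartheta\gamma$ and $(1-\vartheta)\gamma$.
\item Otherwise, take the child above $q$ and give $s_{n+1}$ the weight $\delta-\wt q$.
\end{itemize}
Let $w_1$ send $Z$ to $u=(b-\bar\alpha_i)p^{-\delta}$. The maximality of $\delta$ makes $\omega(u)$ a unit, so $w_1$ is a point of $A'$. The value of $x_{j+1}$ is $b\in\Z_p$, and $\gamma_1$ is admissible.
\end{proof}

\begin{lemma}\label{lem:cover}
Every chart $(A,x)$ of level $j$ has a cover $\hat A$ of degree at most $T_j$ with the following property. If $\gamma$ is admissible and the points $w,w'$, possibly over different primes, have the same Frobenius class in $\Gal(\hat A/A)$, then $\pos(w,\gamma)$ and $\pos(w',\gamma)$ are equivalent.
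\end{lemma}
\begin{proof}
We use downward induction on $j$. For $j=r$, take $\hat A=A$. Every nonzero polynomial of an atom divides $Q_r$, so it is a unit at $x$. The valuation of its value thus depends only on $\gamma$, and so does the truth of the atom.

Let $j<r$. Each child has a cover of degree at most $T_{j+1}$. Lemma~\ref{lem:cheb} turns it into a cover $A_i^+$ of $A_i$, again of degree at most $T_{j+1}$. Let $\hat A$ be the compositum of $B$ and all conjugates over $A$ of these rings, for all children. Its degree is at most $D!\cdot T_{j+1}^{2D^3}\le T_j$.

Extend $w$ and $w'$ to $\hat w$ and $\hat w'$ on $\hat A$ with the same Frobenius element $\varphi$. By symmetry, it suffices to answer a move in $\pos(w,\gamma)$. Take the child, $w_1$, and $\gamma_1$ given by Lemma~\ref{lem:move}. As $\varphi$ fixes $A_i$, both $\hat w$ and $\hat w'$ restrict to points of $A_i$, and these points have the same Frobenius class in $\Gal(A_i^+/A_i)$. By Lemma~\ref{lem:cheb}, the second point extends to a point $w_1'$ of $A'$ that has the same Frobenius class as $w_1$ in the cover of the child. The position $\pos(w_1',\gamma_1)$ results from $\pos(w',\gamma)$ by one move. By induction, it is equivalent to $\pos(w_1,\gamma_1)$.
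\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:primes}]
Let $L$ be the fraction field of the cover of the initial chart. It has degree at most $T_0$ and is unramified outside $N$. Lemma~\ref{lem:cover} gives~(a).

By Lemma~\ref{lem:move} and induction on the level, every position in $\Z/p^k$ has the form $\pos(w,\gamma)$ for some chart. By Lemmas~\ref{lem:move} and~\ref{lem:cover}, the result of a move is determined up to equivalence by the child, the integer $\delta$, and the Frobenius class of $w_1$. There are at most $2D^2(k+1)T_0$ possibilities, which gives~(b).
\end{proof}

\section{Complexity of \MOD{} Satisfiability}\label{sec:main}

We first prove membership in \taexpp. It remains to bound the number of prime factors, which we do by a counting form of the Feferman--Vaught theorem.

\begin{lemma}\label{lem:prod}
Let $S\ge1$. Suppose that the factors of two finite products of rings are partitioned into matching blocks, and that all factors in two matching blocks are $\equiv_r$-equivalent. Suppose also that each pair of matching blocks satisfies one of the following conditions:
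\begin{enumerate}
\item[(i)] the blocks have the same size;
\item[(ii)] both have size at least $S^r$, and from every position in their factors the moves lead to at most $S$ inequivalent positions.
\end{enumerate}
Then the products are $\equiv_r$-equivalent.
\end{lemma}
\begin{proof}
After $j$ moves, we maintain such partitions of the component positions, with $S^{r-j}$ in place of $S^r$. In blocks of type~(i), we pair the factors and answer componentwise.

A move splits a block of type~(ii) into at most $S$ parts according to the resulting equivalence class. The largest part has size at least $S^{r-j-1}$. We split the matching block by giving a part of size $c$ a counterpart of size $\min(c,S^{r-j-1})$, and by adding all remaining factors to the counterpart of the largest part. In each factor, we then make a move of the required class, which exists by equivalence.

At the end, matching blocks are both empty or both nonempty. An atom holds in a product iff it holds in all factors, so the final positions satisfy the same atoms.
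\end{proof}

We use two published facts about a Galois number field $E$ of degree $n_E$ and absolute discriminant $d_E$. By Lagarias, Montgomery, and Odlyzko~\cite[Theorem~1.1]{LMO79}, every conjugacy class of $\Gal(E/\Q)$ is the Frobenius class of an unramified prime $p\le2d_E^{\,c}$, for an absolute constant $c$. By Serre~\cite[Proposition~6]{Ser81},
\[\log d_E\le n_E\Bigl(\log n_E+\sum_{p\text{ ramified}}\log p\Bigr).\]

\begin{theorem}[Small modulus]\label{thm:small}
For all $r\geq1$ and $m\ge2$, there is $m'\ge2$ such that $\Z/m\equiv_r\Z/m'$ and $\log m'\le\exp_3(\Oh(r))$.
\end{theorem}
\begin{proof}
The ring $\Z/m$ is the product of the rings $\Z/p^{k_p}$, where $m=\prod p^{k_p}$. Let $K=3\cdot H_0!$. By Theorem~\ref{thm:exp} and Lemma~\ref{lem:prod}, every exponent above $K$ can be replaced by one in the interval $(2\cdot H_0!,K]$. So assume that all $k_p\le K$.

Let $S=(K+1)T$ and $U=KS^r$. We claim that every conjugacy class of $\Gal(L/\Q)$ is the Frobenius class of at least $U$ primes above $P$ with triply exponential logarithms. Choose a prime $\ell$ with $P+U+1<\ell\le2(P+U+1)$, and let $E=L(\zeta_\ell)$. Since $\ell$ is unramified in $L$, we have
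\[\Gal(E/\Q)=\Gal(L/\Q)\times(\Z/\ell)^\times.\]
Serre's bound shows that $\log d_E$ is triply exponential. The given class has $\ell-1$ classes above it, and these yield $\ell-1$ distinct primes that are at most $2d_E^{\,c}$. At most $P$ of them fail to exceed $P$. This proves the claim.

Keep all factors with $p\le P$, each in its own block. Group the other factors into at most $TK$ blocks according to the exponent and the Frobenius class of the prime. Replace a block of size $b$ by $\min(b,S^r)$ factors with the same exponent and Frobenius class, using distinct primes supplied by the claim. Let $m'$ be the resulting modulus.

By Theorem~\ref{thm:primes} and Lemma~\ref{lem:prod}, $\Z/m\equiv_r\Z/m'$. The number of prime factors of $m'$, their exponents, and their logarithms are all triply exponential. Hence so is $\log m'$.
\end{proof}

\begin{theorem}\label{thm:upper}
The \MOD{} satisfiability problem is in \taexpp.
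\end{theorem}
\begin{proof}
Given a sentence of length $n$, the machine guesses a modulus $m$ with $\exp_3(\Oh(n))$ bits, which suffices by Theorem~\ref{thm:small}. It then proceeds as in~\cite{JS18}. It puts the sentence in prenex form, chooses the residue of each variable in an existential or a universal state according to its quantifier, and evaluates the matrix modulo $m$. This takes time polynomial in $n$ and $\log m$, with $\Oh(n)$ alternations.
\end{proof}

We turn to hardness. The exponents of the modulus provide numbers, and its prime factors provide sets of numbers. Let
\[b_0=1,\qquad b_{i+1}=b_i^2+b_i,\qquad\Lambda_i=\lcm(1,\dots,b_i).\]
The bounds $2^{b-1}\le\lcm(1,\dots,b)\le b!\le2^{b(b-1)/2}$, the first of which follows from~\cite{Nai82}, give
\[\Lambda_n\ge\exp_3(n-1)/2\quad\text{and}\quad\Lambda_n^2<\Lambda_{n+1}\qquad\text{for }n\ge1.\]

\begin{lemma}\label{lem:interp}
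Given $n\ge1$, one can construct in time polynomial in $n$ a flat sentence $\sigma_n$ of quantifier rank $\Oh(n)$ that holds in $\Z/m$ iff $m$ has at least $\Lambda_n$ prime factors and all its exponents exceed $\Lambda_{n+1}$. In the same time, one can construct formulas that interpret, in every such $\Z/m$, the monadic second-order structure of $\{0,\dots,\Lambda_n-1\}$ with the order and the graphs of addition and multiplication.
\end{lemma}
\begin{proof}
Let $m=\prod p^{k_p}$. The \emph{vector} of $x\in\Z/m$ is $(\min(v_p(x),k_p))_{p\mid m}$. Divisibility is the componentwise order on vectors, so mutual divisibility, written $\sim$, is their equality. Multiplication adds vectors and truncates the result at $(k_p)_p$. A vector is \emph{proper} if each component is below its $k_p$. This holds iff $ex\ne0$ for all idempotents $e\ne0$. Exact addition of proper vectors is therefore definable.

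We identify a number $c$ with the \emph{constant} vector $(c,\dots,c)$. The constant $0$ is the vector of the units. An element $x$ has positive components iff $1-xy$ is a unit for all $y$, and the constant $1$ is the least such vector. The first conjunct of $\sigma_n$ says that the constant $3$ is proper, that is, $\kappa:=\min_pk_p\ge4$. Until sets are introduced, variables range over proper vectors and arithmetic refers to vectors.

We define formulas $\mathit{Mul}_i(c,x,z)$ saying that $c$ is a constant, $c\le b_i$, and $z=cx$. This is immediate for $i=0$. The formula $\mathit{Mul}_{i+1}$ asserts that there are constants $c_1,c_2,c_3\le b_i$ with
\[c=c_1c_2+c_3\qquad\text{and}\qquad z=c_1(c_2x)+c_3x .\]
For $c\le b_i$, we can take $c_1=c_2=0$. Otherwise, we can take $c_2=b_i$ and $c_1\ge1$. All intermediate values are then bounded by $c$ or $z$, and hence proper. As in~\cite{FR74}, the four occurrences of $\mathit{Mul}_i$ are merged into one by quantifying universally over a triple of arguments that equals one of the four required triples. So $\mathit{Mul}_i$ has polynomial length and rank $\Oh(i)$.

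Let $\mathit{Top}_i(x)$ say that $x$ is the least proper vector with positive components that is a multiple of every nonzero proper constant $c\le b_i$. If $b_i\ge\kappa-1$, no such vector exists, because $(\kappa-1)(\kappa-2)\ge\kappa$, and also $\Lambda_i\geq\kappa$. Otherwise, the candidates are the proper vectors of positive multiples of $\Lambda_i$. Thus $\mathit{Top}_i$ is satisfiable iff $\Lambda_i<\kappa$, and then it defines the constant $\Lambda_i$. The second conjunct of $\sigma_n$ is $\exists x\,\mathit{Top}_{n+1}(x)$.

For constants $d<c\le b_{n+1}$, the formula $\exists y\,(x=cy+d)$ says that all components of $x$ have the remainder $d$ modulo $c$. By the Chinese remainder theorem, a vector with components below $\Lambda_{n+1}$ is constant iff it has such a common remainder for every $c$ with $1\le c\le b_{n+1}$. We have thus defined the numbers below $\Lambda_{n+1}$, with order and addition.

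For numbers $x,y,z<\Lambda_n$, we have $xy=z$ iff the equation holds modulo every such $c$, since $\Lambda_n^2<\Lambda_{n+1}$. To express this, we multiply the remainders of $x$ and $y$ by $\mathit{Mul}_{n+1}$ and compare the remainder of the result with that of $z$. The product of the remainders is at most $xy$, so it is proper.

Finally, an arbitrary ring element $y$ \emph{represents} the set of numbers below $\Lambda_n$ that occur among the components of its vector. A number given by a ring element $x$ belongs to this set iff $ey\sim ex$ for some idempotent $e\ne0$. The third conjunct of $\sigma_n$ says that some element represents the whole of $\{0,\dots,\Lambda_n-1\}$. This holds iff $m$ has at least $\Lambda_n$ prime factors. Every subset is then represented, because we can multiply this element by an idempotent that annihilates the unwanted components.
\end{proof}

\begin{example}
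We have $\Lambda_1=2$ and $\Lambda_2=60$, so $\sigma_1$ holds modulo $30^{61}$. The element $30^7$ is the number $7$. The element $2\cdot15^7$ has the vector $(1,7,7)$. It has common remainders modulo $2$ and $3$, but not modulo $4$, so it is not a number. The element $3\cdot5^9$ has the vector $(0,1,9)$ and represents the set $\{0,1\}$.
\end{example}

\begin{theorem}\label{thm:lower}
The \MOD{} satisfiability problem is \taexpp-hard.
\end{theorem}
\begin{proof}
We use the usual encoding of computations by sets; cf.~\cite{CH90}. Consider a one-tape alternating machine that starts in an existential state and runs in time $\exp_3(q(|w|))$ with fewer than $q(|w|)$ alternations, where $q$ is a polynomial. Given an input $w$, choose $n$ polynomial in $|w|$ so that $s=\lfloor\sqrt{\Lambda_n-1}\rfloor$ exceeds the running time plus $|w|+1$. In the structure of Lemma~\ref{lem:interp}, the number $s$ and the pairing $(i,i')\mapsto is+i'$ are definable. A fixed number of sets therefore encodes a table of $s$ configurations of length $s$.

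Call a table an \emph{existential phase} if each row with a non-halting existential state is followed by a successor configuration, and each other row is followed by a copy of itself. \emph{Universal phases} are defined dually. Both notions are expressed by fixed first-order formulas about the table.

Let $\psi_w$ quantify over $q(|w|)$ tables, alternately existentially over existential phases and universally over universal phases. The first table is required to start with the initial configuration on $w$, and every other table with the last row of its predecessor. The sentence asserts that the last row of the last table is accepting. It has polynomial length, and it is true iff the machine accepts $w$.

Let $\psi_w^*$ be the translation of $\psi_w$ by Lemma~\ref{lem:interp}. The sentence $\sigma_n\wedge\psi_w^*$ holds in all of the infinitely many rings $\Z/m$ that satisfy $\sigma_n$ if $w$ is accepted, and in none of them otherwise.
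\end{proof}

\begin{corollary}
The \MOD{} satisfiability and \MOD{} validity problems are \taexpp-complete. So are the problems whether a closed modular formula holds for infinitely many moduli and whether it holds for all but finitely many moduli.
\end{corollary}
\begin{proof}
As the class is closed under complement, only the problem about infinitely many moduli needs a further argument. Its hardness was shown in the proof of Theorem~\ref{thm:lower}.

For membership, let $m_0=N^{2\cdot H_0!}$, which is computable in triply exponential time. A modulus that does not divide $m_0$ has a prime factor above $P$ or an exponent above $2\cdot H_0!$. It is then equivalent to infinitely many moduli, by Theorems~\ref{thm:exp} and~\ref{thm:primes}, Chebotarev's theorem, and Lemma~\ref{lem:prod}. The construction in Theorem~\ref{thm:small} preserves the presence of such a prime or exponent. Hence it suffices to run the machine of Theorem~\ref{thm:upper} with the additional test that $m$ has a prime factor above $P$ or an exponent above $2\cdot H_0!$, which the machine checks on a guessed factorization of $m$. Indeed, every modulus failing this test divides $m_0$, and there are only finitely many of those.
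\end{proof}

\begin{corollary}
Let $\mu(r)$ be the least number such that every $\Z/m$ with $m\ge2$ is $\equiv_r$-equivalent to some $\Z/m'$ with $2\le m'\le\mu(r)$. Then $\log\mu(r)=\exp_3(\Theta(r))$.
\end{corollary}
\begin{proof}
The upper bound is Theorem~\ref{thm:small}. The sentence $\sigma_n$ is satisfiable and has rank $\Oh(n)$, and every modulus satisfying it is at least $2^{\Lambda_n}$.
\end{proof}

\begin{table}[!tbp]
\begin{center}
\begin{tabular}{l l l}
\toprule
Modulus & Operations & Complete for \\
\midrule
$2^k$, with $k$ in unary & all bit-vector operations & $\mathbf{PSPACE}$~\cite{WHM13} \\
$2^k$, with $k$ in binary & all bit-vector operations & \aexpp~\cite{JS18} \\
any $m\ge2$, not given & $+,\ -,\ \cdot,\ =$ & \taexpp \\
\bottomrule
\end{tabular}
\end{center}
\caption{Satisfiability of quantified formulas without uninterpreted functions. The last row is proved in this paper.}
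\label{tbl:results}
\end{table}

\section{Conclusions}

The common first-order theory of the rings $\Z/m\Z$, whose decidability was Ax's question, is complete for triply exponential alternating time with polynomially many alternations. To refute a ring sentence of length $n$, it is enough to examine moduli with $\exp_3(\Oh(n))$ bits. Guessing such a modulus and then guessing the values of the variables is thus optimal at the level of complexity classes. Table~\ref{tbl:results} places this result next to the known ones for a given bit-width.

\end{document}
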